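# Batch Normalization Performs Ridge Whitening in Deep Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daneshmand, Joudaki and Bach (2021) bounded the distance from orthogonality of the representations in a random linear network with batch normalization (BN). They assumed a lower bound on the singular values of every hidden layer. We remove this assumption and replace the upper bound by a formula. At depth $\ell$, the Gram matrix is close to that of the ridge-whitened input. The ridge parameter $1/z$ solves $\log\det(I+zC_0)=2\ell$, where $C_0$ is the normalized input Gram matrix. The error bound is non-asymptotic in depth, width and batch size. The formula determines the orthogonality gap with its leading constant. For example, an input spectrum $i^{-\beta}$ gives a gap of $\sqrt{(\beta-1)/(2\ell)}$ over a long range of depths. We also prove that, for batch size $n$, width $d\ge 3(n+2)^2$ and any linearly independent inputs, the root mean square gap falls exponentially to at most $\sqrt{2(n+2)/d}$. This improves the earlier width term by a factor of at least $n$, and its order is optimal.

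## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) rescales each neuron separately, yet it changes the joint geometry of a batch. In a deep random linear network without normalization, the representations of different samples align. With BN, they move apart. Daneshmand et al. (2021) quantified this effect by the *orthogonality gap*, the distance between the normalized Gram matrix and a multiple of the identity. Their bound contains a parameter $\alpha$, an assumed lower bound on the singular values of all hidden representations. It therefore does not tell us how orthogonal a given batch will be after a given number of layers.

We answer this question in the same model. A stack of random BN layers acts on the Gram matrix like a single deterministic operation, whitening with a ridge penalty, and depth sets the penalty. Informally, we prove

$$
\mathbb E\,\big\|\text{Gram}(\text{representations})-\text{Gram}(\text{ridge-whitened input})\big\|_F=\widetilde{\mathcal O}\Big(\text{depth}^{-3/2}+\sqrt{\tfrac{\text{depth}}{\text{width}}}\Big),
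$$

where $\widetilde{\mathcal O}$ hides powers of $1+\log(\text{condition number})+\text{depth}/\text{batch size}$, and a constant that depends on the tail of the input spectrum. When the width is at least quadratic in the batch size, we also control arbitrarily deep networks:

$$
\mathbb E\big[\text{orthogonality gap}\big]=\mathcal O\Big(\sqrt{\text{condition number}}\;e^{-\Omega(\text{depth}/\text{batch size})}+\sqrt{\tfrac{\text{batch size}}{\text{width}}}\Big).
$$

The hypotheses of both results concern only the input and the dimensions.

Several other studies address BN in random networks. At infinite width, Yang et al. (2019) prove that the linear network converges to orthogonality, with asymptotic ratio $n/(n+2)$ per layer. Daneshmand et al. (2020) bound the rank from below, on average over infinitely many layers. Joudaki et al. (2023a) treat non-linear activations at finite width, assuming that the representations are geometrically ergodic. Meterez et al. (2024) prove an upper bound without such an assumption for a different model, with orthogonal weights and batch size equal to width. They use a log-determinant potential due to Joudaki et al. (2023b). To our knowledge, none of these works gives a closed form for the trajectory from the input to orthogonality.

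Our contributions are the following.

1. We identify the Gram matrix at finite depth and finite width as a ridge whitening of the input (Theorem 1). This gives two-sided estimates of the gap and exact depth profiles (Corollary 4).
2. We prove exponential orthogonalization with explicit constants and no assumption on the hidden layers (Theorem 2). The orders of its rate and of its width term are optimal (Section 3.3).
3. We reduce the radius of the Wasserstein ball in the Gaussian approximation of Daneshmand et al. (2021) from order $n\alpha^{-1/2}d^{-1/4}$ to order $nd^{-1/2}$ (Corollary 6).

## 2 Preliminaries

### 2.1 Notations

The batch size is $n\ge2$ and the width is $d\ge n$. Starting from a deterministic input $H_0\in\mathbb R^{d\times n}\setminus\{0\}$, the representations obey

$$
H_{\ell+1}=\frac1{\sqrt d}\,BN(W_\ell H_\ell),\qquad BN(M)=\operatorname{diag}(MM^\top)^{-1/2}M,
$$

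where the $W_\ell\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. The normalized Gram matrix and the orthogonality gap are

$$
C_\ell=\frac{H_\ell^\top H_\ell}{\|H_\ell\|_F^2},\qquad V(H_\ell)=\Big\|C_\ell-\frac1nI\Big\|_F .
$$

We write $\|\cdot\|$ for the operator norm and $\mathcal S$ for the set of positive semidefinite $n\times n$ matrices of trace one. If $C\in\mathcal S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, its *tail mass* is $\theta(C)=\sum_{i>10}\lambda_i$. The condition number of $C_0$ is $\kappa$.

### 2.2 The linear independence assumption

Theorem 1 of Daneshmand et al. (2021) states that, if the least singular values of $H_1,\dots,H_\ell$ are at least $\alpha$, then

$$
\mathbb E\,V(H_{\ell+1})\le 2\Big(1-\frac23\alpha\Big)^{\ell}+\frac{3n}{\alpha\sqrt d}. \tag{1}
$$

No fixed $\alpha>0$ meets this hypothesis almost surely. Even for a full-rank input, the rows of $\sqrt d\,H_1$ are independent with a positive density on the sphere, so they can all be nearly parallel.

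Moreover, $\|H_1\|_F=1$ forces $\alpha\le n^{-1/2}$. The width term in (1) is thus at least $3n^{3/2}/\sqrt d$. Since $V<1$, the bound is informative only when $d>9n^3$.

## 3 Whitening of deep representations

### 3.1 A warm-up calculation

We first give a heuristic that suggests the answer. Suppose that the width is infinite and that all eigenvalues of the Gram matrix are small. Expanding the normalization to first order, one layer sends $\lambda_i$ to about $\lambda_i-2\lambda_i(\lambda_i-\sum_j\lambda_j^2)$. This is an Euler step for the replicator equation

$$
\frac{dR}{dk}=-2R^2+2\operatorname{Tr}(R^2)\,R. \tag{2}
$$

Equation (2) can be solved exactly. For $C\in\mathcal S$ and $z\ge0$, let

$$
T(C,z)=C(I+zC)^{-1},\qquad t(C,z)=\operatorname{Tr}T(C,z),\qquad F(C,z)=\tfrac12\log\det(I+zC).
$$

For real $k\ge0$, let $z_k(C)$ be the unique solution of $F(C,z)=k$, and define

$$
R_k(C)=\frac{T(C,z_k(C))}{t(C,z_k(C))},\qquad \Lambda_k(C)=1-\log t(C,z_k(C))\ \ge1 .
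$$

Then $k\mapsto R_k(C)$ solves (2) and starts at $C$ (Lemma 7). We abbreviate $R_\ell=R_\ell(C_0)$ and $\Lambda_\ell=\Lambda_\ell(C_0)$. If $\|H_0\|_F=1$ and $z=z_\ell(C_0)$, then $R_\ell$ is the normalized Gram matrix of the ridge-whitened batch $(H_0H_0^\top+z^{-1}I)^{-1/2}H_0$.

### 3.2 Theoretical analysis

Our main theorem shows that the finite network follows this path.

**Theorem 1.** *For every $\theta>0$ there is a constant $K$, depending only on $\theta$, such that for all $d\ge n$, all inputs with $\theta(C_0)\ge\theta$, and all $\ell\ge1$,*

$$
\mathbb E\,\|C_\ell-R_\ell\|_F^2\le K\Lambda_\ell^6\Big(\|R_\ell\|^3+\frac{\ell}{d}\Big). \tag{3}
$$

*In particular, the same bound holds for $\mathbb E\big(V(H_\ell)-\|R_\ell-I/n\|_F\big)^2$.*

The quantities in (3) depend only on the input and the depth. They satisfy (Appendix A.2)

$$
\Lambda_\ell\le 1+\log\kappa+\frac{2\ell}{n},\qquad \|R_\ell\|\le\min\Big\{\|C_0\|,\ \frac{\Lambda_\ell}{2\ell}\Big\}. \tag{4}
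$$

Every input of rank at least eleven has positive tail mass, and singular inputs are allowed. Hence (3) also covers BN with mean subtraction: centered rows stay centered, so it suffices to center $H_0$.

The bound (3) deteriorates at very large depth. The next theorem covers those depths, and it needs no condition on the tail mass.

**Theorem 2.** *Let $d\ge3(n+2)^2$ and let the columns of $H_0$ be linearly independent. Put $\Psi_0=n^{-2}\operatorname{Tr}(C_0^{-1})-1$, which is at most $\kappa-1$. Then for all $\ell\ge0$,*

$$
\mathbb E\,V(H_\ell)^2\le\Big(V(H_0)^2+\frac{9\Psi_0}{n+2}\Big)\Big(1-\frac{3}{2(n+2)}\Big)^{\ell}+\frac{2(n+2)}{d}. \tag{5}
$$

Since $9n^3\ge3(n+2)^2$, Theorem 2 applies at every width where (1) is informative. Its width term $\sqrt{2(n+2)/d}$ is smaller than that of (1) by a factor of at least $n$, whatever the value of $\alpha$. The conditioning of the input affects only the prefactor, so it costs $\mathcal O(n\log\kappa)$ additional layers.

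Together, the two theorems show that the width error does not keep accumulating with depth.

**Corollary 3.** *Under the hypotheses of Theorems 1 and 2, there is $K$ depending only on $\theta$ such that for all $\ell\ge1$,*

$$
\mathbb E\,\|C_\ell-R_\ell\|_F^2\le K\log^7(\kappa d)\Big(\|R_\ell\|^3+\frac nd\Big).
$$

### 3.3 Exact profiles and tightness

Theorem 1 determines the leading constant of the gap. We give two examples.

**Corollary 4.**

*(a) Fix $\beta>1$, and let the eigenvalues of $C_0$ be proportional to $i^{-\beta}$, $1\le i\le n$. If $\ell\to\infty$, $\ell/n\to0$ and $\ell^2\log^6\ell/d\to0$, then*

$$
\sqrt\ell\;V(H_\ell)\to\sqrt{(\beta-1)/2}\quad\text{in }L^2 .
$$

*(b) Let $n\to\infty$ with $\kappa$ bounded, $d/n^2\to\infty$ and $\ell/n\to\tau\in(0,\infty)$. Suppose that the empirical spectral law of $nC_0$ converges to the law of $X$. Define $w>0$ by $\mathbb E\log(1+wX)=2\tau$, and let $y=wX/(1+wX)$. Then*

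$$
\sqrt n\;V(H_\ell)\to p(\tau):=\frac{\sqrt{\operatorname{Var}y}}{\mathbb E\,y}\quad\text{in }L^2 .
$$

*Moreover, $e^{2\tau}p(\tau)\to e^{\mathbb E\log X}\sqrt{\operatorname{Var}(1/X)}$ as $\tau\to\infty$.*

By part (a), the gap of a power-law input decays only polynomially in this range of depths. By part (b), the rate in (5) has the right order: the constant $3/2$ cannot be replaced by any number above $4$.

For the width terms, consider an orthogonal input. Then $R_\ell=I/n$, and the first term of (5) vanishes.

**Proposition 5.** *If $C_0=I/n$, then for all $\ell\ge1$,*

$$
\Big(1-\frac{41\ell}{n}-\frac{41\ell^2}{d}\Big)\frac\ell d\le\mathbb E\,V(H_\ell)^2\le\frac\ell d .
$$

So the term $\ell/d$ in (3) is necessary. For $n\ge200$, $d\ge n^2$ and $\ell=\lfloor n/200\rfloor$, we get $\mathbb E\,V(H_\ell)^2\ge n/(800d)$. Thus the last term of (5) is optimal up to an absolute constant.

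## 4 Gaussian approximation

Daneshmand et al. (2021) observed that a bound on the gap gives a Gaussian approximation of the pre-activations. Their coupling applies to our estimates too. Let $G\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries, and let $\mathcal W_2$ be the Wasserstein-2 distance for the Frobenius norm.

**Corollary 6.** *Under the hypotheses of Theorem 2, for all $\ell\ge1$,*

$$
\mathcal W_2\big(\operatorname{law}(W_\ell H_\ell),\operatorname{law}(G/\sqrt n)\big)^2\le\big(nV(H_0)^2+9\Psi_0\big)\Big(1-\frac3{2(n+2)}\Big)^\ell+\frac{2n(n+2)}d .
$$

The corresponding width term in their Corollary 3 is $6n^2/(\alpha\sqrt d)$, which is small only if $d\gg n^5$. By Corollary 6, $d\gg n^2$ is enough.

## 5 Discussion

In a random linear BN network, depth acts as a regularization parameter. Each layer raises $\frac12\log\det(I+zC_0)$ by about one. Input directions with eigenvalue well above $1/z$ have been equalized, while those well below $1/z$ keep their original proportions.

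Some questions remain. We have not optimized the power of $\Lambda_\ell$ in (3) or the number ten in the tail mass. For $d<3(n+2)^2$, our results do not describe the limit of infinite depth. Finally, the proofs use linear activations and Gaussian weights.

# Appendix

## A Preliminaries

The letters $K$ and $c$ denote positive constants that depend only on $\theta$ and may change from line to line. For $C\in\mathcal S$ we write $s=\operatorname{Tr}C^2$.

### A.1 The Markov chain of Gram matrices

Given $C_j=C$, the rows of $W_jH_j$ are independent centered Gaussian vectors with covariance proportional to $C$. Hence $C_{j+1}$ has the law of

$$
C'=\frac1d\sum_{i=1}^dx_ix_i^\top,
$$

where the $x_i$ are independent copies of the unit vector $x=C^{1/2}g/\sqrt q$, with $g\sim\mathcal N(0,I_n)$ and $q=g^\top Cg$. Put $\Phi=\Phi(C)=\mathbb E\,xx^\top$ and $\Delta=C'-\Phi$. Then

$$
\mathbb E\Delta=0,\qquad\mathbb E\|\Delta\|_F^2=\frac{1-\operatorname{Tr}\Phi^2}{d}. \tag{6}
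$$

By sign symmetry, $\Phi$ is diagonal in an eigenbasis of $C$. Writing $1/q=\int_0^\infty e^{-uq}du$ gives its eigenvalues:

$$
\varphi_i=\lambda_if(\lambda_i),\qquad f(\lambda)=\int_0^\infty\frac{L(u)\,du}{1+2u\lambda},\qquad L(u)=\mathbb Ee^{-uq}=\prod_j(1+2u\lambda_j)^{-1/2}, \tag{7}
$$

with $\varphi_i=0$ when $\lambda_i=0$. This representation is known (Dürre et al., 2016; Yang et al., 2019; Daneshmand et al., 2021). Since $L(u)\ge e^{-u}$, we have $f\ge1/3$ on $[0,1]$.

The function $f$ decreases and $\lambda f(\lambda)$ increases. So the $\varphi_i$ are ordered like the $\lambda_i$. The differences $\varphi_i-\lambda_i$ sum to zero and change sign at most once, from negative to positive. Therefore $(\lambda_i)$ majorizes $(\varphi_i)$, and

$$
\theta(\Phi)\ge\theta(C),\qquad\operatorname{Tr}(\Phi-I/n)^p\le\operatorname{Tr}(C-I/n)^p\quad(p=2,4). \tag{8}
$$

Combining this with (6) gives

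$$
\mathbb E\|C_{j+1}\|_F^2\le\mathbb E\|C_j\|_F^2+1/d. \tag{9}
$$

We also use two moment bounds. If $\bar X$ is the average of $d$ independent copies of a centered symmetric matrix $X$, then

$$
\mathbb E\|\bar X\|_F^4\le\frac{3\,\mathbb E\|X\|_F^4}{d^2},\qquad\mathbb E\operatorname{Tr}\bar X^4\le\frac{\mathbb E\operatorname{Tr}X^4}{d^3}+\frac{3\|\mathbb EX^2\|_F^2}{d^2}. \tag{10}
$$

To see this, expand the fourth powers. Terms in which some index occurs only once vanish. For the others, use Cauchy–Schwarz and $\operatorname{Tr}(XX'XX')\le\operatorname{Tr}(X^2X'^2)$.

### A.2 The whitening path

**Lemma 7.** *Fix $C\in\mathcal S$, and put $r_k=\|R_k(C)\|$ and $\rho_k=\|R_k(C)\|_F$.*

*(i) $R_k(C)$ solves (2). As $k$ grows, $r_k$ is non-increasing and $\Lambda_k(C)$ is increasing.*

*(ii) For $k>0$, $z=z_k(C)$ and $t=t(C,z)$,*

$$
zt\le2k\le z,\qquad\rho_k^2\le r_k\le\frac1{zt}\le\frac{\Lambda_k(C)}{2k}.
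$$

*(iii) If $k,k'\ge0$ and $|k-k'|\,r_{k'}\le1/4$, then*

$$
\|R_k(C)-R_{k'}(C)\|_F\le11|k-k'|\,r_{k'}\rho_{k'},\qquad|\Lambda_k(C)-\Lambda_{k'}(C)|\le4|k-k'|\,r_{k'}.
$$

*Proof.* (i) We have $\partial_zF=t/2$ and $\partial_zT=-T^2$. These give (2) and $d\Lambda_k/dk=2\rho_k^2$. Since the trace is one, $\rho_k^2\le r_k$. The order of the eigenvalues does not depend on $k$, so

$$
\frac{d}{dk}\frac1{r_k}=\frac{2(r_k-\rho_k^2)}{r_k}\in[0,2].
$$

(ii) Let $y_i=z\lambda_i/(1+z\lambda_i)$. Then $\sum_iy_i=zt$, and the eigenvalues of $R_k(C)$ are $y_i/(zt)\le 1/(zt)$. Summing $y_i\le\log(1+z\lambda_i)\le z\lambda_i$ gives $zt\le 2k\le z$. Also, $\log(1+z\lambda_i)\le y_i+y_i\log(1+z\lambda_i)$. Jensen's inequality with weights $y_i/(zt)$ then yields $2k\le zt+zt\log(1/t)=zt\,\Lambda_k(C)$.

(iii) For $u$ between $k$ and $k'$, the derivative bound in (i) gives $r_u\le2r_{k'}$. By (2), $\|dR_u/du\|_F\le2r_u\rho_u\le4r_{k'}\rho_u$. Grönwall's inequality gives $\rho_u\le e\rho_{k'}$, and the first bound follows because $4e<11$. The second follows from $d\Lambda_u/du\le2r_u$. ∎

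The second inequality in (4) follows from (i) and (ii). For the first, let $\lambda_i$ be the eigenvalues of $C_0$ and $z=z_\ell(C_0)$. Then

$$
1/t(C_0,z)\le1+z\lambda_1\le\kappa(1+z\lambda_n)\le\kappa e^{2\ell/n}. \tag{11}
$$

## B Proof of Theorem 1

We interpolate between $R_\ell$ and $C_\ell$ by running $j$ layers of the network and then following the whitening path for the remaining time $\ell-j$. This is the usual telescoping argument for numerical schemes. It requires two single-layer estimates, which are proved in Appendix C. The first compares the mean of one layer with one unit of time.

**Lemma 8.** *There are $c_0,K_0>0$, depending only on $\theta$, with the following property. If $\theta(C)\ge\theta/2$, $k\ge0$ and $\|R_{k+1}(C)\|\le\eta\le c_0$, then*

$$
\|R_k(\Phi)-R_{k+1}(C)\|_F\le K_0\Big(\eta^{3/2}s+\eta^{1/2}\min\big\{\eta,\tfrac1{k+1}\big\}^2\Big),\qquad\Lambda_k(\Phi)\le\Lambda_{k+1}(C)-\frac s4 .
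$$

The second estimate controls the effect of finite width.

**Lemma 9.** *Let $\theta(C)\ge\theta/2$ and $0\le k\le\sqrt d$. There are a symmetric matrix $\xi$ and a scalar $\zeta\ge\max\{\|\xi\|_F,\|\Delta\|_F\}$, both functions of $(C,C',k)$, with $\mathbb E\xi=0$ and $\mathbb E\zeta^2\le K/d$. On the event $\{\zeta\le1/4\}$ they satisfy*

$$
\|R_k(C')-R_k(\Phi)-\xi\|_F\le41\zeta\big(\|R_k(\Phi)\|_F+\zeta\big),\qquad|\Lambda_k(C')-\Lambda_k(\Phi)|\le8\zeta .
$$

Fix $\ell$, and write $r=\|R_\ell\|$, $\rho=\|R_\ell\|_F$ and $\Lambda=\Lambda_\ell$. Put $K_1=\max\{82,48K_0\}$. Choose $\delta>0$, depending only on $\theta$, such that

$$
41\delta+24K_0\sqrt{2K_1\delta}\le\tfrac12,\qquad3K_1\delta\le c_0,\qquad\sqrt{10}\,\delta\le\theta/2. \tag{12}
$$

Any two elements of $\mathcal S$ are at squared Frobenius distance at most $2$.

### B.1 Depth at most $c_1\sqrt d$

Let $\ell\le c_1\sqrt d$, where $c_1\le1$ is chosen below. We may assume $\Lambda^2r\le\delta$, since otherwise (3) holds with $K=2\delta^{-3}$.

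**The noise.** For $0\le j<\ell$, let $(\xi_j,\zeta_j)$ be given by Lemma 9 for $(C_j,C_{j+1},\ell-j-1)$ when $\theta(C_j)\ge\theta/2$. Otherwise set both to zero. Define

$$
Z=\sum_{j<\ell}\zeta_j,\qquad N=\max_{j\le\ell}\Big\|\sum_{i<j}\xi_i\Big\|_F+\rho Z+\Big(\sum_{j<\ell}\zeta_j^2\Big)^{1/2}.
$$

The $\xi_j$ are martingale differences. Doob's inequality, the bound $\mathbb EZ^2\le K\ell^2/d$, and $\rho^2\le\Lambda/(2\ell)$ give

$$
\mathbb EN^2\le K\Lambda\ell/d. \tag{13}
$$

The conditional means of the $\zeta_j$ sum to at most $K\ell/\sqrt d$. We choose $c_1$ so that this is at most $\delta/2$. The rest of $Z$ is a martingale with variance at most $K\ell/d$. By Chebyshev's inequality and (13), the event $\Omega=\{Z\le\delta,\ N\le\delta/\Lambda^2\}$ satisfies

$$
\mathbb P(\Omega^c)\le K\Lambda^5\ell/d. \tag{14}
$$

**The induction.** Let $U_j=R_{\ell-j}(C_j)$, so that $U_0=R_\ell$ and $U_\ell=C_\ell$. Put $B=K_1(\Lambda r^{3/2}+N)$ and $\eta=r+B$. On $\Omega$ we have $B\le2K_1\delta/\Lambda^2$ and $\eta\le c_0$. We claim that on $\Omega$, for all $j\le\ell$,

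$$
\|U_j-U_0\|_F\le B\qquad\text{and}\qquad\theta(C_j)\ge\theta/2. \tag{15}
$$

This is clear for $j=0$. Suppose that it holds for all $i<j$. Then $\|U_i\|\le\eta$ and $\zeta_i\le\delta\le1/4$, so both lemmas apply at every step $i<j$.

The sum of the ten largest eigenvalues is $\sqrt{10}$-Lipschitz in the Frobenius norm. With (8), this gives $\theta(C_{i+1})\ge\theta(C_i)-\sqrt{10}\,\zeta_i$. Hence $\theta(C_j)\ge\theta/2$ by (12).

Next, with $s_i=\operatorname{Tr}C_i^2$, the two lemmas give

$$
\Lambda_{\ell-i-1}(C_{i+1})\le\Lambda_{\ell-i}(C_i)-s_i/4+8\zeta_i .
$$

Summing over $i<j$, and using $\Lambda_{\ell-j}(C_j)\ge1\ge8\delta$, we obtain $\sum_{i<j}s_i\le4\Lambda$.

Let $b_i=\|R_{\ell-i-1}(\Phi(C_i))-U_i\|_F$. Comparison with an integral shows $\sum_{k\ge0}\min\{\eta,1/(k+1)\}^2\le2\eta$. So Lemma 8 gives

$$
\sum_{i<j}b_i\le6K_0\Lambda\eta^{3/2}\le12K_0\Lambda\big(r^{3/2}+B^{3/2}\big).
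$$

We now add up the increments $U_{i+1}-U_i$, using Lemma 9 and $41\zeta_i\le1$:

$$
\begin{aligned}
\|U_j-U_0\|_F&\le\Big\|\sum_{i<j}\xi_i\Big\|_F+\sum_{i<j}b_i+41\sum_{i<j}\zeta_i(\rho+B+b_i+\zeta_i)\\
&\le41N+41\delta B+2\sum_{i<j}b_i\\
&\le\big(41N+24K_0\Lambda r^{3/2}\big)+\big(41\delta+24K_0\Lambda\sqrt B\big)B .
\end{aligned}
$$

The first bracket is at most $B/2$ by the choice of $K_1$. The second is at most $1/2$ by (12). This proves (15).

Taking $j=\ell$ and using (13) and (14), we conclude that

$$
\mathbb E\|C_\ell-R_\ell\|_F^2\le\mathbb EB^2+2\,\mathbb P(\Omega^c)\le K\big(\Lambda^2r^3+\Lambda^5\ell/d\big).
$$

### B.2 Larger depth

Let $\ell>c_1\sqrt d$ and $m=\lfloor c_1\sqrt d\rfloor$. If $\Lambda^6>m$, then $\Lambda^6\ge\max\{m,1\}\ge c_1\sqrt d/2$. In that case $\Lambda^6\ell/d\ge c_1^2/2$, and (3) is trivial.

Otherwise $1\le\Lambda^6\le m$, so $\Lambda^3/m^3\le1/m\le K\ell/d$. By Lemma 7, $\Lambda_m\le\Lambda$, and each of $\|R_m\|$, $\|R_m\|_F^2$ and $\|R_\ell\|_F^2$ is at most $\Lambda/m$. Inequality (9) and the case already proved, applied at depth $m$, give

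$$
\mathbb E\|C_\ell\|_F^2\le\mathbb E\|C_m\|_F^2+\frac\ell d\le\frac{2\Lambda}m+K\Lambda^6\Big(\frac{\Lambda^3}{m^3}+\frac md\Big)+\frac\ell d\le K\Lambda^6\frac\ell d .
$$

The same bound holds for $\|R_\ell\|_F^2$, and (3) follows. The statement about $V(H_\ell)$ is the triangle inequality. ∎

## C Proof of the single-layer estimates

### C.1 Spectral expansion

**Lemma 10.** *Let $\theta(C)\ge\theta/2$ and $a=1/f(0)$. Then $\mathbb Eq^{-5}\le K$ and $\log a\le-s/3$. Moreover, for $\lambda\in[0,1]$,*

$$
\frac1{f(\lambda)}=a\big(1+2\lambda+e(\lambda)\big),\qquad2\lambda+e(\lambda)\ge0,\qquad|e(\lambda)|\le K\lambda(\lambda+s).
$$

*Proof.* After any ten eigenvalues are removed, a mass of at least $\theta/2$ remains. Hence the eleventh elementary symmetric polynomial of the $\lambda_i$ is at least $(\theta/2)^{11}/11!$. This gives $L(u)\le\min\{1,Ku^{-11/2}\}$, and so

$$
\mathbb Eq^{-5}=\frac1{24}\int_0^\infty u^4L(u)\,du\le K .
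$$

Write $\mu_p=\mathbb Eq^{-p}$, so that $f(0)=\mu_1$ and $\mu_p\le K$ for $1\le p\le5$. The variable $q$ has mean one, and

$$
\mathbb E(q-1)^2=2s,\qquad\mathbb E(q-1)^3=8\operatorname{Tr}C^3\le8s,\qquad\mathbb E(q-1)^4=12s^2+48\operatorname{Tr}C^4\le60s^2 .
$$

We have the identities

$$
\mu_1-1=\mathbb E\frac{(q-1)^2}q,\qquad\mu_2-1=\mathbb E\frac{(q-1)^2(2q+1)}{q^2}.
$$

By Cauchy–Schwarz, both quantities lie in $[0,Ks]$. Cauchy–Schwarz also gives

$$
\mu_1-1\ge\frac{(2s)^2}{\mathbb E[q(q-1)^2]}\ge\frac{2s}5 .
$$

Since $s\le1$, it follows that $\log\mu_1\ge s/3$.

Finally, on $[0,1]$ we have $f\ge1/3$, $|f'|\le2\mu_2$ and $|f''|\le16\mu_3$. So the function $f(0)/f(\lambda)$ has second derivative bounded by $K$. It is at least one, and at zero it has value one and derivative $2\mu_2/\mu_1=2+\mathcal O(s)$. Taylor's formula completes the proof. ∎

### C.2 Contraction: proof of Lemma 8

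Let $z=z_{k+1}(C)$, so that $z\ge2(k+1)$ by Lemma 7. Put $t=t(C,z)$ and $T_i=\lambda_i/(1+z\lambda_i)$. The eigenvalues of $R_{k+1}(C)$ are $p_i=T_i/t\le\eta$. Since $t\le1$ and $T_i\le1/z$,

$$
T_i\le\nu:=\min\{\eta,1/(k+1)\}.
$$

Set $z'=a(z-2)\ge0$, $k'=F(\Phi,z')$ and $e_i=e(\lambda_i)$. Lemma 10 gives the exact identities

$$
1+z'\varphi_i=\frac{1+z\lambda_i+e_i}{1+2\lambda_i+e_i},\qquad\frac{\varphi_i}{1+z'\varphi_i}=\frac{T_i(1+\varepsilon_i)}a,\qquad\varepsilon_i:=\frac{-e_i}{1+z\lambda_i+e_i}. \tag{16}
$$

**The time.** In the first identity, the numerator and the denominator are both at least one. The logarithm is 1-Lipschitz on $[1,\infty)$, so

$$
\Big|2k'-2(k+1)+\sum_i\log(1+2\lambda_i)\Big|\le2\sum_i|e_i|\le Ks .
$$

Also $|\sum_i\log(1+2\lambda_i)-2|\le2s$. Therefore $|k'-k|\le Ks$.

**The shape.** We have $1+z\lambda_i+e_i\ge1+(z-2)\lambda_i\ge(1+z\lambda_i)/3$. Hence $|\varepsilon_i|\le K\nu(\lambda_i+s)$, which is at most $1/3$ if $c_0$ is small.

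The weights $p_i$ are the weights $\lambda_i$ multiplied by a decreasing function of $\lambda_i$. Chebyshev's association inequality therefore gives $\sum_ip_i\lambda_i\le s$. So $\bar\varepsilon=\sum_ip_i\varepsilon_i$ satisfies $|\bar\varepsilon|\le K\eta s$.

By (16), $R_{k'}(\Phi)$ has eigenvalues $p_i(1+\varepsilon_i)/(1+\bar\varepsilon)\le2\eta$ in the eigenbasis of $C$. Using $p_i\le\eta$ and $\sum_ip_i^2\le\eta$, we get

$$
\|R_{k'}(\Phi)-R_{k+1}(C)\|_F\le K\big(\eta\nu\sqrt s+\eta^{3/2}s\big)\le K\big(\eta^{3/2}s+\eta^{1/2}\nu^2\big).
$$

Likewise,

$$
\Lambda_{k'}(\Phi)=\Lambda_{k+1}(C)+\log a-\log(1+\bar\varepsilon)\le\Lambda_{k+1}(C)-s/3+K\eta s .
$$

For small $c_0$ we have $2\eta|k-k'|\le1/4$, so Lemma 7(iii) applies to $\Phi$. Passing from $k'$ to $k$ changes $R$ by at most $K\eta^{3/2}s$ and $\Lambda$ by at most $K\eta s$. We finish by taking $c_0$ small enough that the terms $K\eta s$ total at most $s/12$. ∎

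### C.3 Concentration: proof of Lemma 9

For $k=0$, take $\xi=\Delta$ and $\zeta=\|\Delta\|_F$. For $k>0$, put

$$
z=z_k(\Phi),\qquad J=(I+z\Phi)^{-1},\qquad T=\Phi J,\qquad t=\operatorname{Tr}T .
$$

Lemma 7 gives $zt\le2\sqrt d$. With $w_i=J^{1/2}x_i$, define

$$
D=J^{1/2}\Delta J^{1/2}=\frac1d\sum_{i=1}^d(w_iw_i^\top-T).
$$

**Moments.** Let $w=J^{1/2}x$. The vector $\sqrt q\,w$ is Gaussian with covariance $JC$, and $JC\preceq3T$ because $f\ge1/3$. Hölder's inequality and $\mathbb Eq^{-5}\le K$ give $\mathbb E(v^\top w)^8\le K(v^\top Tv)^4$ for every vector $v$. Minkowski's inequality and Cauchy–Schwarz then give

$$
\mathbb E|w|^8\le Kt^4,\qquad\mathbb E\big[|w|^2ww^\top\big]\preceq K_2\,t\,T, \tag{17}
$$

where $K_2$ depends only on $\theta$. It follows that $\|D\|_F$, $\operatorname{Tr}D$ and $\operatorname{Tr}(JD)$ have second moments at most $Kt^2/d$. By (10) and $t^2\le n\|T\|_F^2\le d\|T\|_F^2$,

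$$
\mathbb E\|D\|_F^4\le\frac{Kt^4}{d^2},\qquad\mathbb E\|D^2\|_F^2\le\frac{Kt^4}{d^3}+\frac{Kt^2\|T\|_F^2}{d^2}\le\frac{Kt^2\|T\|_F^2}{d^2}.
$$

**The lower tail.** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1 and Remark 5.3). It states that if $A_i$ are independent positive semidefinite $n\times n$ matrices with $\|A_i\|\le b$, and $\mu=\lambda_{\min}(\sum_i\mathbb EA_i)$, then for $\epsilon\in[0,1]$,

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_iA_i\Big)\le(1-\epsilon)\mu\Big)\le n\,e^{-\epsilon^2\mu/(2b)} .
$$

Take $A_i=J+zw_iw_i^\top\mathbf 1\{|w_i|^2\le4K_2t\}$. Since $J+zT=I$, we have $I+zD\succeq\frac1d\sum_iA_i$. By (17), $\mathbb EA_i\succeq I-zT/4\succeq\frac34I$. Also $\|A_i\|\le1+4K_2zt\le K\sqrt d$. With $\epsilon=1/3$, the event $\mathcal B=\{\lambda_{\min}(I+zD)<1/2\}$ has probability at most $de^{-c\sqrt d}\le K/d$.

**Linearization.** Define $\xi=J^{1/2}DJ^{1/2}/t$ and

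$$
\zeta=\mathbf 1_{\mathcal B}+\|\Delta\|_F+\frac{\|D\|_F+|\operatorname{Tr}D|+|\operatorname{Tr}(JD)|+z\|D\|_F^2}{t}+\frac{z\|D^2\|_F}{\|T\|_F}.
$$

Then $\mathbb E\xi=0$ and $\|\xi\|_F\le\zeta$. The estimates above give $\mathbb E\zeta^2\le K/d+K(zt)^2/d^2\le K/d$.

Suppose now that $\zeta\le1/4$. Then $\mathcal B$ does not occur, so $I+zD\succeq I/2$. We use the identities

$$
I+zC'=J^{-1/2}(I+zD)J^{-1/2},\qquad zT(C',z)=I-(I+zC')^{-1}.
$$

They give

$$
T(C',z)=T+t\xi-Q,\qquad Q=zJ^{1/2}D^2(I+zD)^{-1}J^{1/2}.
$$

Here $0\le\operatorname{Tr}Q\le2z\|D\|_F^2$ and $\|Q\|_F\le2z\|D^2\|_F\le2\zeta\|T\|_F$. Hence $t'=t(C',z)$ satisfies $|t'/t-1|\le2\zeta\le1/2$.

Put $k'=F(C',z)$ and $\bar\rho=\|R_k(\Phi)\|_F$. Then $R_{k'}(C')=T(C',z)/t'$, and

$$
\|R_{k'}(C')-R_k(\Phi)-\xi\|_F=\Big\|\Big(\frac t{t'}-1\Big)\big(R_k(\Phi)+\xi\big)-\frac Q{t'}\Big\|_F\le8\zeta(\bar\rho+\zeta).
$$

In particular, $\|R_{k'}(C')\|_F\le3(\bar\rho+\zeta)$. Also $|\Lambda_{k'}(C')-\Lambda_k(\Phi)|=|\log(t'/t)|\le4\zeta$.

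It remains to pass from $k'$ to $k$. Since $|\log(1+u)-u|\le u^2$ for $u\ge-1/2$,

$$
2|k'-k|=|\log\det(I+zD)|\le z|\operatorname{Tr}D|+z^2\|D\|_F^2\le zt\,\zeta .
$$

Moreover, $\|R_{k'}(C')\|\le1/(zt')\le2/(zt)$. So $|k-k'|\,\|R_{k'}(C')\|\le\zeta\le1/4$. By Lemma 7(iii), replacing $k'$ by $k$ changes $R$ by at most $33\zeta(\bar\rho+\zeta)$ and $\Lambda$ by at most $4\zeta$. ∎

## D Proof of Theorem 2

All the $C_\ell$ are almost surely invertible. For invertible $C\in\mathcal S$, put $V=\|C-I/n\|_F$ and

$$
\Psi(C)=\frac{\operatorname{Tr}C^{-1}}{n^2}-1=\sum_i\frac{(\lambda_i-1/n)^2}{\lambda_i}\ \ge0 .
$$

Let $h=1/(n+2)$, so that the hypothesis on the width reads $dh^2\ge3$. The proof rests on two coupled drift inequalities.

**Lemma 11.** *If $dh^2\ge3$, then $\mathbb E\,\Psi(C')\le(1-\tfrac32h)\Psi(C)+\frac1{hd}$.*

**Lemma 12.** *We have $\mathbb E\|C'-I/n\|_F^2\le(1-2h)V^2+\tfrac92h^2\Psi(C)+\frac1d$.*

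Iterating Lemma 11 gives $\mathbb E\Psi(C_j)\le(1-\frac32h)^j\Psi_0+\frac2{3h^2d}$. By Lemma 12, $v_j=\mathbb EV(H_j)^2$ then satisfies

$$
v_{j+1}\le(1-2h)v_j+\tfrac92h^2(1-\tfrac32h)^j\Psi_0+\frac4d .
$$

Since $\sum_{j<\ell}(1-2h)^{\ell-1-j}(1-\frac32h)^j\le\frac2h(1-\frac32h)^\ell$, we obtain

$$
v_\ell\le(v_0+9h\Psi_0)(1-\tfrac32h)^\ell+\frac2{hd},
$$

which is (5). ∎

### D.1 Proof of Lemma 11

Let $g_i$ be the Gaussian vector that defines $x_i$. Put $u_i=\sqrt n\,g_i/|g_i|$ and $q_i=u_i^\top Cu_i$, and define

$$
M=\frac1d\sum_i\frac{u_iu_i^\top}{q_i},\qquad S=\frac1d\sum_iu_iu_i^\top,\qquad P=\frac1d\sum_iq_iu_iu_i^\top .
$$

Then $C'=C^{1/2}MC^{1/2}$. The block matrix $\begin{pmatrix}M&S\\S&P\end{pmatrix}$ is a sum of positive semidefinite matrices of rank one. Taking its Schur complement gives

$$
M^{-1}\preceq S^{-1}PS^{-1}.
$$

This is the classical Gauss–Markov comparison of weighted and ordinary least squares. It is useful here because the right side is linear in $C$.

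Put $u=u_1$ and $v=S^{-1}u_1$. By exchangeability,

$$
\mathbb E[S^{-1}PS^{-1}]=\mathbb E[(u^\top Cu)vv^\top],\qquad\mathbb E\,u^\top v=n,\qquad\mathbb E|v|^2=\mathbb E\operatorname{Tr}S^{-1}=:n(1+\epsilon).
$$

Here $\epsilon\ge0$ because $\operatorname{Tr}S=n$. For an upper bound, note that $S$ is the conditional mean, given the $u_i$, of the Wishart matrix $\frac1d\sum_ig_ig_i^\top$. The inverse of that matrix has mean $\frac d{d-n-1}I$. The trace of the inverse is convex, so Jensen's inequality gives

$$
\epsilon\le\frac{n+1}{d-n-1}\le\frac1{hd}\le\frac h3 .
$$

The tensor $\mathbb E[u\otimes u\otimes v\otimes v]$ is orthogonally invariant and symmetric in its first two indices. Its entries therefore have the form

$$
A\,\delta_{ij}\delta_{kl}+\tfrac n2B\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
$$

for scalars $A$ and $B$. Thus $\mathbb E[(u^\top Cu)vv^\top]=AI+nBC$. The two contractions of the tensor give

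$$
A+B=1+\epsilon,\qquad A+\frac{n(n+1)}2B=\frac{\mathbb E(u^\top v)^2}n\ge n .
$$

Subtracting the first relation from the second, we find

$$
B\ge\frac{2(n-1-\epsilon)}{(n+2)(n-1)}\ge2h-\frac\epsilon2 .
$$

Hence $A\le1-2h+\frac32\epsilon\le1-\frac32h$.

Finally, $\mathbb E\,C'^{-1}\preceq AC^{-1}+nBI$. Taking traces yields $\mathbb E\Psi(C')\le A\Psi(C)+\epsilon$. ∎

### D.2 Proof of Lemma 12

Let

$$
\Gamma=\sum_i\lambda_i(\lambda_i-s)^2=\frac12\sum_{i,j}\lambda_i\lambda_j(\lambda_i-\lambda_j)^2 .
$$

For $\lambda_i>\lambda_j$, formula (7) and $\lambda_i+\lambda_j\le1$ give

$$
\frac{f(\lambda_j)-f(\lambda_i)}{\lambda_i-\lambda_j}=\int_0^\infty\frac{2uL(u)\,du}{(1+2u\lambda_i)(1+2u\lambda_j)}\ge\int_0^\infty2ue^{-3u}du=\frac29 .
$$

Now use $\sum_j\lambda_jf(\lambda_j)=1$ and the fact that the $\varphi_i$ are ordered like the $\lambda_i$:

$$
\operatorname{Tr}C^2-\operatorname{Tr}\Phi^2=\frac12\sum_{i,j}\lambda_i\lambda_j\big(f(\lambda_j)-f(\lambda_i)\big)(\lambda_i-\lambda_j+\varphi_i-\varphi_j)\ge\frac29\Gamma .
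$$

By (6), $\mathbb E\|C'-I/n\|_F^2\le V^2-\frac29\Gamma+\frac1d$. On the other hand, Cauchy–Schwarz gives

$$
V^2=\sum_i(\lambda_i-1/n)(\lambda_i-s)\le\sqrt{\Psi(C)\,\Gamma}.
$$

So $2hV^2\le\frac29\Gamma+\frac92h^2\Psi(C)$, and the lemma follows. ∎

## E Proofs of the corollaries

In this section, $\lambda_i$ are the eigenvalues of $C_0$, $z=z_\ell(C_0)$, and $y_i=z\lambda_i/(1+z\lambda_i)$. The eigenvalues of $R_\ell$ are $y_i/\sum_jy_j$.

### E.1 Proof of Corollary 3

If $\ell\le(n+2)\log(\kappa d)$, then $\Lambda_\ell\le K\log(\kappa d)$ by (4), and Theorem 1 gives the claim.

For larger $\ell$, Theorem 2 gives $\mathbb E\|C_\ell-I/n\|_F^2\le Kn/d$. In addition,

$$
1-y_i\le\frac{\kappa}{1+z\lambda_1}\le\kappa e^{-2\ell/n}\le d^{-2}.
$$

Hence $\|R_\ell-I/n\|_F\le2d^{-2}$, and the triangle inequality finishes the proof. ∎

### E.2 Proof of Corollary 4

In both parts, $\theta(C_0)$ is bounded away from zero for large $n$.

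(a) Write $z\lambda_i=(m/i)^\beta$ with $m>0$. Put $A=\int_0^\infty\log(1+x^{-\beta})\,dx$ and $y(x)=1/(1+x^\beta)$. The equation defining $z$ implies

$$
\min\{\lfloor m\rfloor,n\}\log2\le2\ell\le mA .
$$

So $m$ is of order $\ell$, and $n/m\to\infty$. Comparing sums of decreasing functions with integrals gives

$$
2\ell\sim mA,\qquad\sum_iy_i\sim m\int_0^\infty y,\qquad\sum_iy_i^2\sim m\int_0^\infty y^2 .
$$

Integration by parts shows that $A=\beta\int y$ and $\int y=\beta\int y(1-y)$. Therefore $\sum_iy_i\sim2\ell/\beta$, and

$$
\|R_\ell-I/n\|_F^2=\frac{\sum_iy_i^2}{(\sum_iy_i)^2}-\frac1n\sim\frac{\beta-1}{2\ell}.
$$

We have $\|R_\ell\|=\mathcal O(1/\ell)$, and $\Lambda_\ell=\mathcal O(\log\ell)$ by the first inequality in (11). The right side of (3) is thus $o(1/\ell)$.

(b) The eigenvalues of $nC_0$ lie in a fixed compact subset of $(0,\infty)$. Hence $z/n\to w$ and $n\|R_\ell-I/n\|_F^2\to p(\tau)^2$. By (4), the right side of (3) is $\mathcal O(n^{-3}+n/d)=o(1/n)$. This proves the convergence.

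As $\tau\to\infty$, we have $\mathbb Ey\to1$, $w^2\operatorname{Var}y\to\operatorname{Var}(1/X)$ and $2\tau-\log w\to\mathbb E\log X$. These give the last claim. ∎

### E.3 Proof of Corollary 6

For $\ell\ge1$ we have $\|H_\ell\|_F=1$. So $W_\ell H_\ell$ has the law of $GC_\ell^{1/2}$, with $G$ independent of $C_\ell$. Following Daneshmand et al. (2021), couple this matrix with $G/\sqrt n$. The cost of the coupling is

$$
\mathbb E\|C_\ell^{1/2}-I/\sqrt n\|_F^2\le n\,\mathbb EV(H_\ell)^2,
$$

because $|\sqrt\lambda-n^{-1/2}|\le\sqrt n\,|\lambda-1/n|$. Now apply (5). ∎

## F Proof of Proposition 5

Let $X_j=C_j-I/n$, $v_j=\mathbb E\|X_j\|_F^2$ and $\sigma=1/n+\ell/d$. By (9), $v_j\le j/d$, which is the upper bound. In particular, $\mathbb E\operatorname{Tr}C_j^2\le\sigma$ for $j\le\ell$.

**Fourth moments.** Fix $j<\ell$, and let $\Phi=\Phi(C_j)$ and $\Delta=C_{j+1}-\Phi$. Given $C_j$, the matrix $xx^\top-\Phi$ has norm at most one, and its square has mean $\Phi-\Phi^2\preceq\Phi$. So (8) and (10) give

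$$
b^4:=\mathbb E\operatorname{Tr}\Delta^4\le\frac1{d^3}+\frac{3\sigma}{d^2}\le\frac{4\sigma}{d^2}.
$$

Put $m_j=(\mathbb E\operatorname{Tr}X_j^4)^{1/4}$, and expand the fourth power of $X_{j+1}=(\Phi-I/n)+\Delta$. The terms linear in $\Delta$ have mean zero. Hölder's inequality for Schatten norms and (8) give

$$
m_{j+1}^4\le m_j^4+6m_j^2b^2+4m_jb^3+b^4\le(m_j^2+4b^2)^2 .
$$

Hence $m_j^2\le8\ell\sqrt\sigma/d$ for $j\le\ell$, and

$$
\mathbb E\operatorname{Tr}X_j^3\le\sqrt{v_j}\,m_j^2\le8\ell\sigma/d .
$$

**The lower bound.** For any $C\in\mathcal S$ and $\lambda_i\ne\lambda_k$, formula (7) gives

$$
\frac{\varphi_i-\varphi_k}{\lambda_i-\lambda_k}=\int_0^\infty\frac{L(u)\,du}{(1+2u\lambda_i)(1+2u\lambda_k)}\ge\frac1{1+2\lambda_i+2\lambda_k}.
$$

The square of the right side is at least $1-4(\lambda_i+\lambda_k)$. With $X=C-I/n$, it follows that

$$
\|\Phi(C)-I/n\|_F^2=\frac1{2n}\sum_{i,k}(\varphi_i-\varphi_k)^2\ge\Big(1-\frac8n\Big)\|X\|_F^2-4\operatorname{Tr}X^3 .
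$$

Combining this with (6), and using $v_j/n\le\ell\sigma/d$, we get for $j<\ell$

$$
v_{j+1}\ge v_j-\frac{8\ell\sigma}d-\frac{32\ell\sigma}d+\frac{1-\sigma}d\ge v_j+\frac{1-41\ell\sigma}d .
$$

Summing over $j<\ell$ completes the proof. ∎
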